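# The Price of a Minimum Quantity λ in Flow Networks with Capacities at Least kλ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum flow problem with an identical minimum quantity $\lambda\ge 2$, every arc carries either nothing or at least $\lambda$ units. Thielen and Westphal showed that rounding the capacities down to multiples of $\lambda$ loses a factor of at most $2-\frac1\lambda$ against the ordinary maximum flow. We ask how far this bound improves when every capacity is at least $U\ge\lambda$.

On series-parallel graphs, the minimum quantity costs nothing once $U\ge 2\lambda-1$. On general graphs, we show that for $U=k\lambda$, with $k$ any positive integer, the supremum of the ratio between the maximum flow values without and with the minimum quantity is exactly $1+\frac{\lambda-1}{k\lambda}$. This is the guarantee of rounding, and it is approached on planar acyclic graphs of treewidth at most three. The guarantee of rounding is also exact for $U=\lambda+1$, and for every $U$ when $\lambda=2$. Finally, there is an absolute constant $c>0$ such that approximation within $1+c\lambda/U$ is NP-hard for all fixed $U\ge\lambda\ge2$.

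**Keywords:** maximum flow problem, minimum quantities, integrality gap, hardness of approximation

## 1 Introduction

In many transportation systems, a connection can only be operated above a certain load. Such a *minimum quantity* clearly reduces throughput when it is close to the capacities. For instance, an arc of capacity $2\lambda-1$ followed by two parallel arcs of capacity $\lambda$ transmits only $\lambda$ units if every used arc must carry at least $\lambda$.

This paper studies how much of the loss remains when every arc has a wide range of admissible loads. The problem is the following.

**Definition 1 (MFPMQ with Identical Minimum Quantities [8]).**
INSTANCE: *A network, consisting of a directed graph $G=(V,R)$, a source $s$, a sink $t$ and capacities $u:R\to\mathbb N$, and an integer $\lambda\ge2$ with $\lambda\le u(r)$ for all $r\in R$.*
TASK: *Maximize the value of an $s$-$t$-flow $f:R\to\mathbb N_0$ subject to $f(r)\in\{0\}\cup[\lambda,u(r)]$ for all $r\in R$.*

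We call such flows *feasible* and write $\mathrm{OPT_{MQ}}$ for their maximum value. The ordinary maximum flow value is $\mathrm{OPT}$. For integers $U\ge\lambda\ge2$, the *price* of the minimum quantity is

$$\rho(\lambda,U):=\sup\frac{\mathrm{OPT}}{\mathrm{OPT_{MQ}}},$$

where the supremum ranges over all networks that contain an $s$-$t$-path and whose capacities are all at least $U$.

The price is also the integrality gap of the natural formulation with constraints $\lambda z(r)\le f(r)\le u(r)z(r)$ and binary variables $z(r)$. Indeed, every ordinary flow satisfies the linear relaxation with $z(r)=f(r)/u(r)$.

### 1.1 Previous Work

Maximum flows with minimum quantities go back to Haugland, Eleyat, and Hetland [3]. The work closest to ours is that of Thielen and Westphal [8]. For identical minimum quantities, they proved weak NP-completeness, solved the series-parallel case in polynomial time, and gave the rounding algorithm described in Section 2. Their Corollary 1 says that $\rho(\lambda,\lambda)\le 2-\frac1\lambda$. They show that the analysis of their algorithm is tight on a single arc, where $\mathrm{OPT_{MQ}}=\mathrm{OPT}$. Their hardness proof for identical minimum quantities relies on arcs of capacity exactly $\lambda$.

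Minimum cost versions are studied in [4, 5], and polyhedra of related semi-continuous flow problems in [1]. Sieber [7] treats minimum quantities in flow, packing, and scheduling problems, among others. We are not aware of earlier matching bounds on $\rho(\lambda,U)$ for $U>\lambda$.

Our examples are built by recursive substitution. This is a standard way to amplify gaps, used for multiflows by Chekuri, Shepherd, and Weibel [2], for example.

### 1.2 Our Contribution

For all $U\ge\lambda\ge2$, we prove

$$1+\frac{\lambda-1}{U}\;\le\;\rho(\lambda,U)\;\le\;1+\frac{\lambda-1}{\lambda\lfloor U/\lambda\rfloor}.\tag{1}$$

The upper bound is a direct refinement of the analysis in [8]. The lower bound is our main result, and it determines the price whenever $\lambda$ divides $U$. In this case, rounding uses only the multiples of $\lambda$ from a long interval of admissible loads, and yet the other loads do not improve the worst-case guarantee against $\mathrm{OPT}$. The examples are planar, acyclic, and of treewidth at most three. In contrast, series-parallel graphs lose nothing when $U\ge2\lambda-1$.

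A second construction shows that the upper bound in (1) is also exact for $U=\lambda+1$, and for every $U$ when $\lambda=2$. For example, if all capacities are at least 3, forbidding the single arc value 1 can destroy a fraction of the flow arbitrarily close to one third.

These examples limit guarantees measured against $\mathrm{OPT}$. For guarantees measured against $\mathrm{OPT_{MQ}}$, we show that the error of rounding is optimal up to an absolute constant factor on general graphs, unless P = NP. We do not determine this constant, and we do not close the gap in (1) for the remaining pairs $(\lambda,U)$.

## 2 Upper Bounds on General and Series-Parallel Graphs

The *rounding algorithm* of [8] computes an integral maximum flow for the capacities $\bar u(r):=\lfloor u(r)/\lambda\rfloor$ and multiplies it by $\lambda$. The result is feasible.

**Lemma 1.** *Suppose that all capacities are at least $k\lambda$ for an integer $k\ge1$. If the rounding algorithm returns a flow of value $T\lambda$, then*

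$$\mathrm{OPT}\le T\lambda+(\lambda-1)\lfloor T/k\rfloor .$$

*Proof.* A minimum cut for $\bar u$ has capacity $T$. Each of its arcs has $\bar u(r)\ge k$, so it has at most $\lfloor T/k\rfloor$ arcs. Summing $u(r)\le\lambda\bar u(r)+\lambda-1$ over these arcs proves the claim. ∎

Taking $k=\lfloor U/\lambda\rfloor$ gives the upper bound in (1). Much more is true for series-parallel graphs, that is, two-terminal graphs built from single arcs by series and parallel compositions.

**Proposition 1.** *If $G$ is series-parallel and all capacities are at least $2\lambda-1$, then $\mathrm{OPT_{MQ}}=\mathrm{OPT}$.*

*Proof.* We show by induction that every integer in $[\lambda,\mathrm{OPT}]$ is the value of a feasible flow. This holds for a single arc and is preserved by series composition.

Consider a parallel composition of networks with ordinary maximum flow values $F_1$ and $F_2$. Both values are at least $2\lambda-1$. The first network alone realizes every integer in $[\lambda,F_1]$, and the two together realize every integer in $[2\lambda,F_1+F_2]$. No integer lies between these ranges. ∎

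## 3 A Lower Bound on Planar Acyclic Graphs

We now add one operation that leads out of the series-parallel graphs. From here on, we fix $U\ge\lambda\ge2$ and write $d:=\lambda-1$.

**Definition 2 (Ladder).** *Let $h\ge1$, and let $A_0,\dots,A_h,B_0,\dots,B_h$ be disjoint networks, called the* parts. *Compose $A_0,\dots,A_h$ in series, and let $x_i$ be the vertex shared by $A_{i-1}$ and $A_i$. Compose $B_0,\dots,B_h$ in the same way, with shared vertices $y_i$. The* ladder *is the parallel composition of these two networks, together with an arc $(x_i,y_i)$ of capacity $U$, called* rung $i$, *for each $i=1,\dots,h$.*

```
       A_0          A_1                 A_h
   +--------> x_1 -------> ... --> x_h -------+
   |           |                    |         v
   s           |                    |         t
   |           v                    v         ^
   +--------> y_1 -------> ... --> y_h -------+
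       B_0          B_1                 B_h
```

**Fig. 1.** A ladder. If $h=1$ and all parts are single arcs, this is Braess's graph.

Let $\mathcal L$ be the smallest class of networks that contains all single arcs of capacity at least $U$ and is closed under forming ladders. In these networks, all capacities are at least $U$, no arc enters the source, and no arc leaves the sink.

A feasible flow of value $v$ in a ladder restricts to a feasible flow in every part. We always denote its value in $B_i$ by $p_i$. By flow conservation, its value in $A_i$ is $v-p_i$, and rung $i$ carries $p_i-p_{i-1}$.

**Lemma 2.**

*(a) Every network in $\mathcal L$ is acyclic, is planar with $s$ and $t$ on the outer face, and has treewidth at most three.*

*(b) If a ladder satisfies $\mathrm{OPT}(A_i)=F-U-i$ and $\mathrm{OPT}(B_i)=U+i$ for all $i$, then it has $\mathrm{OPT}=F$.*

*Proof.* (a) A ladder of single arcs is acyclic and has the required embedding. Both properties survive when an arc is replaced by a network from $\mathcal L$ that has them.

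For the treewidth, we construct inductively a tree decomposition whose bags have size at most four and in which some bag contains both terminals. For a ladder of single arcs, take the path of bags that begins with $\{s,x_1,y_1,t\}$ and continues with

$$\{x_i,y_i,x_{i+1},t\},\quad\{y_i,x_{i+1},y_{i+1},t\}\qquad(i=1,\dots,h-1).$$

For a general ladder, the two terminals of each part lie together in one of these bags. Join this bag to a bag of the part's decomposition that contains them.

(b) Send a maximum flow through every part and one unit through every rung. This gives a flow of value $F$. No flow has a value greater than $\mathrm{OPT}(A_0)+\mathrm{OPT}(B_0)=F$. ∎

The idea of the main construction is as follows. Suppose that a network is known to leave a certain amount of capacity unused. We place $\lambda$ such networks in series and run a path beside them, whose capacity grows in unit steps from $U$ to $U+d$. The flow on this path can only increase after an arc with at least $d$ unused units. If it never increases, then its last arc has at least $d$ unused units. Either way, these units are lost *in addition* to those lost in the network beside that arc.

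**Lemma 3.** *For all integers $n\ge0$ and $\varphi\ge(n+1)U$, there is a network $H_n(\varphi)\in\mathcal L$ with*

$$\mathrm{OPT}=\varphi+nd\qquad\text{and}\qquad\mathrm{OPT_{MQ}}\le\varphi .$$

*Proof.* We use induction on $n$. Let $H_0(\varphi)$ be a single arc of capacity $\varphi$. For $n\ge1$, let $H_n(\varphi)$ be the ladder with $h=d$ and parts

$$A_i=H_{n-1}(\varphi-U+d-i),\qquad B_i=\text{a single arc of capacity }U+i\qquad(i=0,\dots,d).$$

The networks $A_i$ exist because $\varphi-U+d-i\ge nU$. They satisfy $\mathrm{OPT}(A_i)=(\varphi+nd)-U-i$, so Lemma 2(b) gives $\mathrm{OPT}=\varphi+nd$.

Suppose that some feasible flow has value $v>\varphi$. The induction hypothesis for $A_i$ says that $v-p_i\le\varphi-U+d-i$. Together with the capacity of $B_i$, this gives

$$U+i-d<p_i\le U+i\qquad(i=0,\dots,d).\tag{2}$$

The flow on rung $i$ therefore satisfies

$$p_i-p_{i-1}<(U+i)-(U+i-1-d)=\lambda,$$

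so it is zero. It follows that $p_0=p_d$. But (2) gives $p_0\le U<p_d$, a contradiction. ∎

For $\varphi=(n+1)U$, the network $H_n(\varphi)$ satisfies

$$\frac{\mathrm{OPT}}{\mathrm{OPT_{MQ}}}\ge1+\frac{n}{n+1}\cdot\frac{\lambda-1}{U}.$$

Letting $n$ tend to infinity and using Lemmas 1 and 2(a), we obtain our main result.

**Theorem 1.** *For all integers $U\ge\lambda\ge2$, we have $\rho(\lambda,U)\ge1+\frac{\lambda-1}{U}$. For every integer $k\ge1$,*

$$\rho(\lambda,k\lambda)=1+\frac{\lambda-1}{k\lambda}.$$

*Both statements remain true on planar acyclic graphs of treewidth at most three.*

The construction also gives the exact value of $\mathrm{OPT}$ needed to guarantee a given multiple of $\lambda$.

**Corollary 1.** *Let $T\ge k\ge1$ be integers, let $F:=T\lambda+(\lambda-1)\lfloor T/k\rfloor$, and consider networks with all capacities at least $k\lambda$. If $\mathrm{OPT}\ge F+1$, then rounding finds a feasible flow of value at least $(T+1)\lambda$. On the other hand, there is such a network with $\mathrm{OPT}=F$ and $\mathrm{OPT_{MQ}}<(T+1)\lambda$.*

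*Proof.* The first claim follows from Lemma 1, whose bound increases with $T$. For the second, apply Lemma 3 with $U=k\lambda$, $n=\lfloor T/k\rfloor-1$, and $\varphi=(T+1)\lambda-1$. ∎

The bound $\mathrm{OPT_{MQ}}\le\varphi$ in Lemma 3 uses the minimum quantity only on rungs and the capacities only on the other arcs. The same loss therefore occurs if all rungs have infinite capacity and no other arc has a minimum quantity.

The bounds in (1) also hold for undirected networks, where each edge may be used in one direction of our choice. Lemmas 1 and 2(b) carry over unchanged. In Lemma 3, we read all flows as net flows. A net flow below $\lambda$ from $x_i$ to $y_i$ is then nonpositive, and $p_d\le p_0$ suffices for the contradiction.

## 4 Capacity Bounds That Are Not Multiples of the Minimum Quantity

If $\lambda$ does not divide $U$, rounding wastes part of even the smallest capacity, so one might expect the lower bound in (1) to be exact. We now show that, for two infinite families, the upper bound is exact instead.

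We let both sides of the ladder be recursive. For $U\le F\le2U$, let $W(F)$ be a single arc of capacity $F$. For $F>2U$, let $W(F)$ be the ladder with $h=F-2U$ and parts

$$A_i=W(F-U-i),\qquad B_i=W(U+i)\qquad(i=0,\dots,h).$$

All arguments lie in $[U,F-U]$, so this defines a network in $\mathcal L$. By Lemma 2(b), it has $\mathrm{OPT}=F$.

**Lemma 4.** *Let $U=k\lambda+1$ for an integer $k\ge1$, where $k=1$ or $\lambda=2$, and let $\gamma:=k\lambda/d$. Then the value $v$ of every feasible flow in $W(F)$ satisfies*

$$v\le2U+\gamma(F-v).$$

*Proof.* We use induction on $F$. The claim is clear for $F\le2U$. Let $F>2U$, put $\sigma:=F-v\ge0$, and suppose that

$$v>2U+\gamma\sigma.\tag{3}$$

Let $\tau_i:=U+i-p_i$ be the amount by which the flow in $B_i$ falls short of $\mathrm{OPT}(B_i)$. The corresponding amount for $A_i$ is $\sigma-\tau_i$, so $0\le\tau_i\le\sigma$. The induction hypothesis gives

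$$p_i\le2U+\gamma\tau_i,\tag{4}$$

$$v-p_i\le2U+\gamma(\sigma-\tau_i).\tag{5}$$

From (3) and (5), we also obtain

$$p_i>\gamma\tau_i.\tag{6}$$

We will repeatedly use that $\gamma d=k\lambda=U-1$.

We first show that each of the rungs $1,\dots,h$ carries either $0$ or exactly $\lambda$. Suppose that rung $i$ carries $\lambda+\beta$ for an integer $\beta\ge0$. Then $\tau_i=\tau_{i-1}-d-\beta$. By (4) for $i$ and (6) for $i-1$,

$$\lambda+\beta=p_i-p_{i-1}<2U-\gamma(d+\beta)=k\lambda+2-\gamma\beta .$$

Thus $(\gamma+1)\beta<(k-1)\lambda+2$. If $k=1$, the right-hand side equals $2$, and $\gamma>1$. If $\lambda=2$, it equals $\gamma$. In both cases it is less than $\gamma+1$, so $\beta=0$.

Let $j$ be the number of these rungs that are used, so that $p_h-p_0=j\lambda$. Both $B_0$ and $A_h$ are single arcs of capacity $U$. Hence

$$v=p_0+j\lambda+(v-p_h)\le2U+j\lambda,$$

and (3) implies

$$j\lambda>\gamma\sigma.\tag{7}$$

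In particular, $j\ge1$.

Let $i$ be the first used rung. Then $p_{i-1}=p_0$ and $\tau_{i-1}=\tau_i+d\ge d$. Applying (5) to $i-1$ yields

$$v-p_0\le2U+\gamma(\sigma-d)=U+1+\gamma\sigma.\tag{8}$$

Let $l$ be the last used rung. Then $p_l=p_h$ and $\tau_l=\tau_{l-1}-d\le\sigma-d$. By (4) and (3),

$$p_h\le2U+\gamma(\sigma-d)<v-(U-1).$$

Since the flow is integral, $v-p_h\ge U$. Subtracting this from (8) gives $j\lambda\le\gamma\sigma+1$. Together with (7), we have

$$0<j\lambda-\gamma\sigma\le1 .$$

However, $j\lambda-\gamma\sigma=\frac{\lambda}{d}(jd-k\sigma)$ is an integer multiple of $\lambda/d>1$. This is a contradiction. ∎

Under the assumptions of Lemma 4, the network $W(F)$ has $\mathrm{OPT_{MQ}}\le(2U+\gamma F)/(1+\gamma)$. Letting $F$ tend to infinity gives $\rho(\lambda,U)\ge1+1/\gamma$, which matches the upper bound in (1). For $\lambda=2$, Theorem 1 covers the even values of $U$. This proves the following.

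**Theorem 2.** *For all integers $\lambda\ge2$ and $U\ge2$,*

$$\rho(\lambda,\lambda+1)=2-\frac1\lambda\qquad\text{and}\qquad\rho(2,U)=1+\frac{1}{2\lfloor U/2\rfloor}.$$

*Both statements remain true on planar acyclic graphs of treewidth at most three.*

## 5 Hardness of Approximation with Large Capacities

Since $\lambda\lfloor U/\lambda\rfloor>U/2$, Lemma 1 shows that rounding is a $(1+2\lambda/U)$-approximation. We now show that this error has the optimal order.

As in [8, Theorem 1], we start from a set $X$ of $3q$ elements and 3-element subsets $S_1,\dots,S_m\subseteq X$. We use Petrank's gap theorem for three-dimensional matching [6]: there is a constant $\varepsilon>0$ such that it is NP-hard to distinguish instances with $q$ pairwise disjoint sets from instances in which every family of pairwise disjoint sets has at most $(1-\varepsilon)q$ members.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all fixed integers $U\ge\lambda\ge2$, MFPMQ with identical minimum quantity $\lambda$ is NP-hard to approximate within $1+c\lambda/U$. This holds on acyclic graphs with all capacities in $[U,3U]$.*

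*Proof.* Besides $s$ and $t$, the network has one vertex for each set $S_j$ and the following vertices $w$, each with a target amount $b(w)$:

- There are $2q$ *suppliers*. Half of them have $b(w)=\lfloor3\lambda/2\rfloor$, and the others have $b(w)=\lceil3\lambda/2\rceil$. Each has an arc $(s,w)$ of capacity $U+b(w)$ and an arc $(w,t)$ of capacity $U$.
- The $3q$ elements of $X$ are *consumers*, with $b(w)=\lambda$. Each has an arc $(s,w)$ of capacity $U$ and an arc $(w,t)$ of capacity $U+b(w)$.

*Inner arcs* of capacity $2U$ lead from every supplier to every set, and from every set to its three elements. For every $\lambda\ge2$, the targets of the suppliers lie in $[\frac43\lambda,\frac53\lambda]$. The arcs leaving $s$ have total capacity

$$F:=5qU+3q\lambda\le8qU,$$

and so do the arcs entering $t$.

First suppose that there are $q$ pairwise disjoint sets. Assign to each of them its own pair of suppliers, one from each half. These send their target amounts, $3\lambda$ in total, to the set, which passes $\lambda$ to each of its elements. Saturating all arcs at $s$ and $t$ completes a feasible flow of value $F$.

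Conversely, consider a feasible flow of value $F-\ell$. For a supplier or consumer $w$, let $g(w)$ be the total flow on its inner arcs, and let $\Delta(w):=|g(w)-b(w)|$. By flow conservation, $\Delta(w)$ is at most the sum of the unused capacities of $(s,w)$ and $(w,t)$. Therefore

$$\sum_w\Delta(w)\le2\ell.$$

Call $w$ *bad* if $\Delta(w)\ge\lambda/6$, and *good* otherwise. There are at most $12\ell/\lambda$ bad vertices. The number of used inner arcs at a bad vertex $w$ is at most

$$\frac{g(w)}{\lambda}\le\frac53+\frac{\Delta(w)}{\lambda}\le\frac{11\Delta(w)}{\lambda}.$$

Hence at most $22\ell/\lambda$ sets are joined to a bad vertex by a used arc. Call a set *clean* if it carries flow and is not among these.

A good supplier has $g(w)\in(\frac76\lambda,\frac{11}6\lambda)$, and a good consumer has $g(w)\in[\lambda,\frac76\lambda)$. In particular, every good vertex uses exactly one inner arc. The flow entering a clean set thus lies in

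$$\left(\tfrac76\lambda,\tfrac{11}6\lambda\right)\cup\left(\tfrac73\lambda,\infty\right).$$

If the set used only one or two outgoing arcs, the flow leaving it would lie in

$$\left[\lambda,\tfrac76\lambda\right)\cup\left[2\lambda,\tfrac73\lambda\right),$$

which is impossible. So every clean set sends flow to all three of its elements. These elements are good, and therefore the clean sets are pairwise disjoint.

An element outside all clean sets is either bad or belongs to one of the at most $22\ell/\lambda$ sets excluded above. There are at most $(12+3\cdot22)\ell/\lambda=78\ell/\lambda$ such elements.

If every family of pairwise disjoint sets has at most $(1-\varepsilon)q$ members, it follows that $78\ell/\lambda\ge3\varepsilon q$. With $c:=\varepsilon/208$, this gives

$$\ell\ge\frac{\varepsilon q\lambda}{26}\ge\frac{c\lambda}{U}\,F,\qquad\text{so}\qquad\mathrm{OPT_{MQ}}\le\Big(1-\frac{c\lambda}{U}\Big)F<\frac{F}{1+c\lambda/U}.$$

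A $(1+c\lambda/U)$-approximation would therefore distinguish the two cases of Petrank's theorem. ∎
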